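# Minimax Rates for Smooth Nested Expectations

Claude

*Autonomous unpublished manuscript*

## Abstract

Nested expectations, in which integrals alternate with nonlinear link functions, arise in Bayesian experimental design, decision analysis and probabilistic programming. Kernel quadrature can beat Monte Carlo when the integrand is smooth, but the best possible rate has been an open problem even for two layers.

We determine the minimax rate for any number of layers, Hölder links, and a general family of smoothness classes. The exponent is the value of a linear program. Our bounds match up to constants when the program has a unique solution, and up to logarithms otherwise. Lipschitz links,kinks included, give the same rate as ordinary integration. Rougher links give new exponents that depend on several layers jointly. We also treat the two-stage design used by nested kernel quadrature, with $T$ outer samples and $N$ inner samples for each. If $a_1\ne a_2$ are the outer and inner ratios of smoothness to dimension, the minimax error is of order $T^{-a_1-1/2}+(NT)^{-a_2-1/2}$. The previous guarantee was $T^{-a_1}+N^{-a_2}$, up to logarithms.

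## 1 Introduction

Many quantities in machine learning are averages of nonlinear functions of other averages. The expected information gain of an experiment averages a log marginal likelihood. The value of information in a decision problem averages a maximum of conditional expected benefits. Probabilistic programs that call other programs produce deeper compositions. With two layers, the target is

$$I=\mathbb E_{\theta\sim q}\big[\varphi(J(\theta))\big],\qquad J(\theta)=\mathbb E_{X\sim p(\cdot\mid\theta)}\big[g(\theta,X)\big].\tag{1}$$

The integrand $g$ is often an expensive simulator, so we measure cost by the number $n$ of evaluations of $g$.

Nested Monte Carlo has error $n^{-1/3}$ for smooth $\varphi$ and $n^{-1/4}$ for Lipschitz $\varphi$ [17]. Multilevel methods improve both to $n^{-1/2}$, up to logarithms [4, 12]. Faster rates require regularity of $g$. Suppose $\theta$ and $X$ have dimensions $d_1,d_2$, and $g$ has mixed Sobolev smoothness $s_1,s_2$, with $a_j=s_j/d_j>1/2$. For smooth $\varphi$, the nested kernel quadrature of Chen, Naslidnyk and Briol [7] has error $n^{-a_1a_2/(a_1+a_2)}$, up to logarithms.

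Is this the best one can do? Chen [6, Section 3.5] lists minimax lower bounds for nested expectations as an open problem. He asks in particular for bounds that capture the two stages together, since existing arguments reduce to a single stage. In this paper we find the minimax rates, identify when single-stage bounds are sharp, and prove multistage bounds when they are not.

### 1.1 Our Contributions

1. In Section 3.1, we give a nonadaptive estimator for any number of layers, with error $n^{-\rho}$ for the exponent $\rho$ in (3). In the Sobolev setting above, $\rho=\frac12+\min(a_1,a_2)$ for every Lipschitz $\varphi$. For $(a_1,a_2)=(1,2)$, this raises the exponent from $2/3$ to $3/2$.
2. In Section 3.2, we prove the lower bound $n^{-\rho}$ for all adaptive randomized algorithms. Section 3.3 gives closed forms for $\rho$, including a two-layer problem with rate $n^{-5/8}$ whose single-stage reductions give only $n^{-3/4}$.
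3. In Section 4, we find the minimax rate in the sampling model of [7] for every pair $(N,T)$. A de-biased estimator attains it.

Our upper bounds lose a logarithmic factor only when the linear program has several solutions. We do not determine the sharp logarithm in that case.

### 1.2 Related Work

The closest work is [7], together with its continuation in [6]. Sparse tensor quadrature [11] and multilevel quasi-Monte Carlo [2] also exploit smoothness in (1), and give upper bounds. For a single integral, the rate $n^{-s/d-1/2}$ is due to Bakhvalov [1]. Heinrich and Sindambiwe [14] determined the complexity of the linear problem of recovering the function $J$. Appendix A discusses further work and the origins of our tools.

## 2 Background

**Notation.** We write $\mathbb N=\{0,1,\dots\}$, and $|\cdot|$ for the $\ell^1$ norm of a vector. A point $x=(x_1,\dots,x_K)$ has blocks $x_j\in[0,1]^{d_j}$. We put $d=(d_1,\dots,d_K)$ and $x_{\le j}=(x_1,\dots,x_j)$. Sobolev spaces $H^s$ on a unit cube are normed so that the constant $1$ has norm one. Constants $C$ may depend on the fixed parameters of the problem, but not on $g$, sample sizes or tuning parameters.

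**Nested Expectations.** Given links $f_1,\dots,f_K$, define

$$J_K=g,\qquad J_{j-1}(x_{<j})=\int f_j\big(x_{\le j},J_j(x_{\le j})\big)\,dx_j,\qquad I(g)=J_0.\tag{2}$$

**Assumption 1.** *The links are known and measurable. For some $\gamma_j\in(0,1]$ and $L\geq 2$,*
$$|f_j(x,0)|\le L,\qquad |f_j(x,y)-f_j(x,y')|\le L|y-y'|^{\gamma_j}.$$

The links have *standard form* if $f_j(x_{\le j},y)=p_j(x_j\mid x_{<j})\varphi_j(y)$ for bounded conditional densities $p_j$. No smoothness of the densities is required. Equation (1) is the case $K=2$, $\varphi_1=\varphi$, $\varphi_2(y)=y$.

**Smoothness Classes.** Let $\mathcal S\subset[0,\infty)^K$ be finite, with each coordinate positive in at least one member. Fix an integer $R$ exceeding all coordinates of all members. Let $\Delta^R_{j,y}$ denote the $R$th finite difference in block $j$ with increment $y$.

**Assumption 2.** *The integrand belongs to a class $\mathcal G$ of one of the following types.*

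- *(H) All continuous $g$ such that, for every $s\in\mathcal S$ and $e\subseteq\{j:s_j>0\}$,*
$$\Big|\Big(\prod_{j\in e}\Delta^R_{j,y_j}\Big)g(x)\Big|\le\prod_{j\in e}|y_j|^{s_j}$$
*whenever the left side is defined. For $e=\emptyset$ this says $|g|\le1$.*
- *(S) The unit ball of $H^{s_1}\otimes\dots\otimes H^{s_K}$, where $\mathcal S=\{s\}$ and $s_j>d_j/2$.*

We call $\mathcal S=\{s\}$ *mixed smoothness*. We call $\mathcal S=\{s_1e_1,\dots,s_Ke_K\}$, with $e_j$ the coordinate vectors, *separate smoothness*. The latter constrains one block at a time. In general, put
$$h(l)=\max_{s\in\mathcal S}\langle s,l\rangle,\qquad l\in[0,\infty)^K.$$
This function is nondecreasing in each coordinate and satisfies $h(l)\ge|l|/C$.

**Algorithms.** An algorithm may randomize and may choose its evaluation points adaptively. The minimax error is
$$e_n=\inf_{\widehat I}\ \sup_{g\in\mathcal G}\mathbb E|\widehat I-I(g)|,$$
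where the infimum is over algorithms that evaluate $g$ at most $n$ times. Other computation is not counted.

## 3 Minimax Rates at Any Depth

Let $B_0=1$ and $B_j=\gamma_1\cdots\gamma_j$. An error of size $\eta$ in $J_j$ can move $I$ by about $\eta^{B_j}$. Define

$$\Phi(l)=B_Kh(l)+\frac12\sum_{j=1}^KB_{j-1}d_jl_j,\qquad \rho=\min\{\Phi(l):l\ge0,\ \langle d,l\rangle=1\}.\tag{3}$$

To interpret this, cut block $j$ into cubes of side $2^{-l_j}$. A function in $\mathcal G$ can place a bump of height about $2^{-h(l)}$, with either sign, on each resulting box. For random signs, integration over block $j$ shrinks the fluctuation by $2^{-d_jl_j/2}$, and the surrounding links amplify what remains. The final fluctuation is $2^{-\Phi(l)}$.

### 3.1 The Upper Bound

A natural estimator interpolates $g$ and then applies multilevel Monte Carlo to the residual. For a Lipschitz link, all levels contribute equally to the usual error bound, which costs a logarithm per layer.

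We avoid this loss by sharing sample points across levels and passing queries through a hierarchy of grids. Samples in the same grid cell then use the same evaluations of $g$. This lets us enlarge the sample at every level away from a critical one without changing the order of the cost.

Let $P_{j,k}$ interpolate in block $j$ on each dyadic cube of side $2^{-k}$, using polynomials of degree less than $R$ in each coordinate and equally spaced nodes. Set $P_{j,-1}=0$. We interpolate only in the blocks
$$\mathcal I=\{j:B_{j-1}\le2\rho\}.$$
Let $\mathcal L$ consist of those $l\in\mathbb N^K$ that vanish outside $\mathcal I$, and put
$$D_l=\prod_{j\in\mathcal I}(P_{j,l_j}-P_{j,l_j-1}).$$

The tuning parameters are an integer $t\ge1$, a number $c\in(0,1]$, and centers $u^*,l^*\in\mathbb R^K$. For integers $0\le u\le v\le t$, define
$$\Lambda(u)=\{l\in\mathcal L:B_Kh(l)\le u+c|l-l^*|\},\qquad n_j(v,u)=\Big\lceil2^{\,2(v-u)/B_{j-1}+c|u-u_j^*|}\Big\rceil.$$

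Draw independent uniform points $U_{j,1},U_{j,2},\dots$ in each block. Start from $Z_K^u=\sum_{l\in\Lambda(u)}D_lg$. For $j=K,\dots,1$, let $F_j^u=f_j(\cdot,Z_j^u)$ and $F_j^{-1}=0$, and set

$$Z_{j-1}^v(x_{<j})=\sum_{u=0}^v\frac1{n_j(v,u)}\sum_{i=1}^{n_j(v,u)}\big(F_j^u-F_j^{u-1}\big)(x_{<j},U_{j,i}).\tag{4}$$

The estimator is $Z_0^t$. Each required value of $g$ is computed once and stored.

**Proposition 3.1.** *Under Assumptions 1 and 2, for any tuning with finite sets $\Lambda(u)$,*
$$\big(\mathbb E|Z_0^t-I(g)|^2\big)^{1/2}\le Cc^{-2K}2^{-t}.$$

**Proposition 3.2.** *Suppose (3) has a unique minimizer $l^\circ$. Choose*
$$l^*=\frac t\rho\,l^\circ,\qquad u_j^*=t-\frac12\sum_{i\le j}B_{i-1}d_il_i^*,\tag{5}$$
*and let $c$ be a sufficiently small constant. Then the estimator evaluates $g$ at most $C2^{t/\rho}$ times.*

*Without uniqueness, choose $u^*=l^*=0$ and $c=1/t$. For all sufficiently large $t$, the number of evaluations is at most $Ct^{2K}2^{t/\rho}$.*

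Taking the largest $t$ allowed by the budget gives our upper bound. All proofs for this section are in Appendix B.

**Theorem 3.3.** *Under Assumptions 1 and 2, $e_n\le Cn^{-\rho}$ if (3) has a unique minimizer. In all cases, $e_n\le Cn^{-\rho}(\log en)^{2K(1+\rho)}$. Both bounds hold in root mean square for a nonadaptive algorithm.*

**Remark 3.4.** The number of arithmetic operations and link evaluations is polynomial in $n$. The proof is unchanged for vector-valued $g$ and $J_j$, which covers a maximum over several decisions.

### 3.2 The Lower Bound

Some links, such as constants, make the problem trivial. We call links in standard form *nondegenerate* if $1/L\le p_j\le L$ and the following holds for some $y_K\in(-1,1)$. Setting $y_{j-1}=\varphi_j(y_j)$, each $\varphi_j$ is continuously differentiable near $y_j$, with $\varphi_j'(y_j)\ne0$. For example, $\varphi_j(y)=\max(y,0)$ qualifies with $y_K=1/2$.

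**Theorem 3.5.** *Under Assumptions 1 and 2, $e_n\ge n^{-\rho}/C$ in each of the following cases.*

*(a) The links are $f_j(x,y)=\operatorname{sgn}(y)|y|^{\gamma_j}$.*

*(b) All $\gamma_j=1$, and the links are any fixed nondegenerate system.*

Thus $\rho$ is the optimal exponent for every choice of $\gamma_1,\dots,\gamma_K$. For Lipschitz links it is also optimal for each individual nondegenerate problem.

The proof shows that, for random bumps, $I(g)$ has constant correlation with the sum of all the signs. An algorithm that inspects a small fraction of the signs cannot achieve this correlation.

### 3.3 Explicit Rates

**Corollary 3.6.** *Write $a_j=s_j/d_j$. Under mixed smoothness,*
$$\rho=\min_j\big(B_Ka_j+B_{j-1}/2\big),$$
*and the minimizer in (3) is unique if the minimizing index is unique. Under separate smoothness,*
$$\rho=\min_{1\le k\le K}\frac{B_K+\frac12\sum_{j\ge k}B_{j-1}/a_j}{\sum_{j\ge k}1/a_j},$$
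*and the minimizer is unique if $2\rho\notin\{B_0,\dots,B_{K-1}\}$.*

In particular, separate smoothness and nondegenerate Lipschitz links always give
$$e_n\asymp n^{-\frac12-(\sum_jd_j/s_j)^{-1}}.$$
This is the rate of ordinary integration. It holds with no logarithmic loss at every fixed depth, however small the positive smoothness orders are.

**Remark 3.7.** Under mixed smoothness, one block determines the exponent, so single-stage reductions are sharp. Under separate smoothness they need not be. Consider (1) with uniform distributions, $a_1=a_2=1$ and $\varphi(y)=\operatorname{sgn}(y)\sqrt{|y|}$. If $g$ depends only on $X$, the rate is $n^{-3/4}$. If $g$ depends only on $\theta$, or if $\varphi$ is replaced by the identity, the rate is $n^{-1}$. The full problem has $e_n\asymp n^{-5/8}$.

## 4 De-biased Estimation from Two-Stage Samples

We now return to (1) and remove the freedom to choose evaluation points. As in [7], we draw $\theta_1,\dots,\theta_T$ independently from $q$. For each $\theta_i$, we draw $X_{i1},\dots,X_{iN}$ independently from $p(\cdot\mid\theta_i)$ and observe $g(\theta_i,X_{ik})$. We call these $N$ observations a *cluster*. Let $e_{N,T}$ be the minimax mean absolute error from these data.

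**Assumption 3.** *The class $\mathcal G$ is the unit ball of $H^{s_1}\otimes H^{s_2}$, with $a_j=s_j/d_j>1/2$. The known densities satisfy $1/L\le p,q\le L$ and $\sup_x\|p(x\mid\cdot)\|_{H^{s_1}}\le L$. The known link satisfies $|\varphi'|,|\varphi''|\le L$ and is not constant on $(-1,1)$.*

Estimating each $J(\theta_i)$ from its own cluster leaves an error that does not decrease with $T$. We instead split the clusters into three folds of nearly equal size. The first fold gives a pooled estimate $\widehat g$. On the other two folds, form the pseudo-outcomes

$$Y_i=\int\widehat g(\theta_i,x)\,p(x\mid\theta_i)\,dx+\frac1N\sum_{k=1}^N(g-\widehat g)(\theta_i,X_{ik}).\tag{6}$$

These have conditional mean $J(\theta_i)$, whatever $\widehat g$ is. Regressing them on $\theta_i$ in the second fold gives $\widehat J$. Finally, using the third fold $\mathcal T_3$, set

$$\widehat I=\int\varphi(\widehat J(\theta))\,q(\theta)\,d\theta+\frac1{|\mathcal T_3|}\sum_{i\in\mathcal T_3}\varphi'(\widehat J(\theta_i))\big(Y_i-\widehat J(\theta_i)\big).\tag{7}$$

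The second term cancels the first-order effect of estimating $J$. The integrals in (6) and (7) need no evaluations of $g$. Appendix D specifies the two regressions and proves the following.

**Theorem 4.1.** *Under Assumption 3, if $a_1\ne a_2$, then uniformly over $N,T\ge1$,*
$$e_{N,T}\asymp T^{-a_1-1/2}+(NT)^{-a_2-1/2},$$
*and (7) attains this rate. If $a_1=a_2$, the same lower bound holds, and the upper bound has an extra factor $(\log eT)^{a_1+1/2}$.*

**Remark 4.2.** For integer $s_1$, the smoothness conditions of [7] imply ours after rescaling, and the integrands in our lower bound satisfy their conditions. For a fixed budget $NT$, the rate is optimized by $N=1$. Thus, for smooth links, independent draws from the joint distribution suffice.

## 5 Conclusion

We determined the minimax exponent for smooth nested expectations at every depth, and the rate for every two-stage sample size in the setting of nested kernel quadrature. Lipschitz links preserve the rate of ordinary integration, while rougher links can make several layers interact.

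Three questions remain. The first is the sharp logarithmic factor when (3) has several minimizers. The second is how the constants must grow with the depth. The third is the rate for discontinuous links under a margin condition, where adaptive sampling should help.

## A Extended Related Work

**Nested Monte Carlo.** Syed and Wang [18] obtain the rate $n^{-1/2}$ at any fixed depth for smooth links, and nearly this rate for Lipschitz links. The preprints [9] address sharp rates for nested Monte Carlo with convex, Lipschitz and kinked links. Our concern is the further gain available from smoothness of the integrand.

**Multilevel and Sparse Grid Methods.** Combining an interpolation hierarchy with sampling goes back to Heinrich's work on multilevel Monte Carlo; see [14]. The operators $D_l$ are the usual sparse grid details, and modifying an index set to remove logarithms is familiar from [5, 13]. What we add is the use of shared product samples in (4), and the count of distinct evaluations across all layers in Proposition 3.2.

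**Lower Bounds.** Random bumps are Bakhvalov's device [1]. The correlation bound in Appendix C adapts an argument of O'Donnell and Servedio [16] for decision trees. We show that the required correlation survives an arbitrary fixed number of Hölder layers.

**De-biasing.** Equation (7) uses a Neyman orthogonal score [8]. A correction of this form is used in [19] for nonlinear functionals of the SHAP curve, which is itself an inner expectation. Our regressions extend the iterated projection method of [15] to clustered samples.

## B Proofs from Section 3

We begin with the approximation bound, then analyze the estimator, and finally prove the lower bound.

**Lemma B.1.** *For $g\in\mathcal G$ and $l\in\mathcal L$, we have $\|D_lg\|_{L^2}\le C2^{-h(l)}$. Moreover, $g=\sum_{l\in\mathcal L}D_lg$ in $L^2$.*

*Proof.* Consider class (H). Whitney's theorem on a cube [3] bounds the uniform distance from a continuous function to polynomials of degree less than $R$ by a constant times its largest $R$th difference on that cube. The operators $P_{j,k}$ are local, uniformly bounded in supremum norm, and reproduce these polynomials. Hence, for $k\ge1$,
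$$\|(P_{j,k}-P_{j,k-1})w\|_\infty\le C\sup_{|y|\le C2^{-k}}\|\Delta^R_{j,y}w\|_\infty.$$
Operators acting on different blocks commute. Fix $s\in\mathcal S$, apply this inequality in each block with $s_jl_j>0$, and use boundedness in the others. This gives $\|D_lg\|_\infty\le C2^{-\langle s,l\rangle}$. Now optimize over $s$.

For class (S), the Bramble–Hilbert estimate [10] gives
$$\|\mathrm{Id}-P_{j,k}\|_{H^{s_j}\to L^2}\le C2^{-s_jk}$$
when $d_j/2<s_j\le R$. Norms of Hilbert space operators multiply under tensor products, which gives the claim.

In both cases the series converges absolutely in $L^2$. Its partial sum over $\max_jl_j\le k$ is $\prod_{j\in\mathcal I}P_{j,k}g$, which tends uniformly to the continuous function $g$. ∎

### B.1 Proofs of the Upper Bound

*Proof of Proposition 3.1.* Let $\|\cdot\|$ be the $L^2$ norm over both the argument and the random points. Put
$$\epsilon_j=\max_{0\le u\le t}2^{u/B_j}\|Z_j^u-J_j\|.$$
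If $l\in\mathcal L\setminus\Lambda(u)$, then $h(l)>u/B_K+c|l-l^*|$, since $B_K\le1$. Lemma B.1 therefore gives
$$\epsilon_K\le C\sum_{l\in\mathcal L}2^{-c|l-l^*|}\le Cc^{-K}.$$

Fix $j$, and let $F_j=f_j(\cdot,J_j)$. Assumption 1 implies $\|F_j\|\le C$. By Jensen's inequality and $\gamma_j/B_j=1/B_{j-1}$,
$$\|F_j^u-F_j\|\le L\|Z_j^u-J_j\|^{\gamma_j}\le L(1+\epsilon_j)2^{-u/B_{j-1}}.\tag{8}$$
Consequently $\|F_j^u-F_j^{u-1}\|\le C(1+\epsilon_j)2^{-u/B_{j-1}}$ for every $u\ge0$.

The functions $F_j^u$ use random points only from blocks after $j$. Condition on those points. The $u$th summand in (4) is then an i.i.d. average with mean $\int(F_j^u-F_j^{u-1})\,dx_j$. Its deviation from that mean has norm at most
$$\frac{\|F_j^u-F_j^{u-1}\|}{\sqrt{n_j(v,u)}}\le C(1+\epsilon_j)\,2^{-v/B_{j-1}}\,2^{-c|u-u_j^*|/2}.$$
The means telescope to $\int F_j^v\,dx_j$, whose distance from $J_{j-1}$ is bounded by (8). We sum the deviations by the triangle inequality, which needs no independence between levels. This gives
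$$\epsilon_{j-1}\le Cc^{-1}(1+\epsilon_j).$$
After $K$ steps, $\epsilon_0\le Cc^{-2K}$. ∎

*Proof of Proposition 3.2.* We count evaluations and then bound the exponent in that count.

**Counting evaluations.** The number $n_j(v,u)$ is nonincreasing in $u$, because $c\le2/B_{j-1}$. Thus (4) needs $Z_j^u$ only at the first $n_j(v,u)$ points of block $j$.

Unrolling the recursion, it suffices to compute the following. For each integer chain $t=u_0\ge u_1\ge\dots\ge u_K\ge0$ and each $l\in\Lambda(u_K)$, we need $D_lg$ on the product set
$$\prod_j\{U_{j,i}:i\le n_j\},\qquad n_j=n_j(u_{j-1},u_j).$$
This uses values of $g$ on another product set. Its $j$th factor has at most $C\min(n_j,2^{d_jl_j})$ points if $j\in\mathcal I$, and at most $n_j$ points otherwise.

Define
$$\lambda_j=\frac{2(u_{j-1}-u_j)}{B_{j-1}d_j},\qquad \nu_j=\min(\lambda_j,l_j),\qquad E=\langle d,\nu\rangle+\sum_{j\notin\mathcal I}d_j\lambda_j.$$
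Note that $\nu_j=0$ outside $\mathcal I$. Writing $u=(u_1,\dots,u_K)$, the number of evaluations is at most
$$C\sum_u\ \sum_{l\in\Lambda(u_K)}2^{\,E+c|u-u^*|}.\tag{9}$$

**Bounding the exponent.** Allow $u_0\ge\dots\ge u_K\ge0$ and $l\geq0$ to be real, with $l$ supported on $\mathcal I$. These variables range over a polyhedral cone. Let $G(l)=\Phi(l)-\rho\langle d,l\rangle$, which is nonnegative by (3), and set
$$\Psi=u_0-\rho E+2\big(B_Kh(l)-u_K\big)_+.$$
Substituting $u_0=u_K+\frac12\sum_jB_{j-1}d_j\lambda_j$ gives
$$\begin{aligned}
\Psi={}&|u_K-B_Kh(l)|+B_K\big(h(l)-h(\nu)\big)+G(\nu)\\
&+\frac12\sum_{j\in\mathcal I}B_{j-1}d_j(\lambda_j-\nu_j)+\sum_{j\notin\mathcal I}\Big(\frac{B_{j-1}}2-\rho\Big)d_j\lambda_j.
\end{aligned}\tag{10}$$
Every term is nonnegative. For each term of (9), the definition of $\Lambda$ also gives
$$\rho E\le t+2c|l-l^*|-\Psi.\tag{11}$$

**The case of a unique minimizer.** Here $G$ vanishes only on nonnegative multiples of $l^\circ$. Suppose $\Psi=0$. By (10),
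$$\lambda=\nu,\qquad G(\nu)=0,\qquad h(l)=h(\nu),\qquad u_K=B_Kh(l).$$
It follows that
$$G(l)=\sum_{j\in\mathcal I}\Big(\frac{B_{j-1}}2-\rho\Big)d_j(l_j-\nu_j)\le0.$$
Thus $l$ and $\nu$ are both multiples of $l^\circ$, and $h(l)=h(\nu)$ forces $l=\nu$. Hence $u_0=\Phi(l)$, and $(u,l)$ is the point (5) with $t=u_0$.

Regard (5) as a linear function of $u_0$. Then $\delta=|u-u^*|+|l-l^*|$ is a seminorm in $(u_0,u,l)$, and it vanishes wherever $\Psi$ does. Split the cone into finitely many polyhedral cones on which $\Psi$ is linear. For some $c_0>0$, the inequality $\Psi\ge c_0\delta$ holds on their finitely many generators. It extends to each cone by linearity of $\Psi$ and subadditivity of $\delta$.

Choose $c\le c_0/(4+2\rho)$. By (11), each term of (9) is at most $2^{t/\rho-c_0\delta/(2\rho)}$. Summing over the integer lattice gives $C2^{t/\rho}$. Every term of (9) is at least one, so the sets $\Lambda(u)$ are also finite.

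**The general case.** Take $u^*=l^*=0$ and $c=1/t$. Since $h(l)\ge|l|/C$, for large $t$ every $l\in\Lambda(u_K)$ satisfies $|l|\le Ct$. So (9) has at most $Ct^{2K}$ terms, and $c|u|+c|l|\le C$ in each. By (11) and $\Psi\ge0$, each term is at most $C2^{t/\rho}$. ∎

*Proof of Theorem 3.3.* For bounded $n$, output zero. Otherwise take the largest $t$ for which the bound in Proposition 3.2 is at most $n$. Then $2^{-t}\le Cn^{-\rho}$ in the unique case. In general, $t\le C\log n$ and $2^{-t}\le Cn^{-\rho}(\log n)^{2K\rho}$. Apply Proposition 3.1. ∎

### B.2 Proof of the Lower Bound

For $l\in\mathbb N^K$, divide block $j$ into $m_j=2^{d_jl_j}$ dyadic cubes. Their products form $M=\prod_jm_j$ boxes. We prove a statement about these boxes that we will use again in Appendix D.

**Proposition B.2.** *In either case of Theorem 3.5, there is a constant $c_1>0$ with the following property. For every $l\in\mathbb N^K$, an algorithm whose evaluation points always meet at most $c_1M$ boxes satisfies*
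$$\sup_{g\in\mathcal G}\mathbb E|\widehat I-I(g)|\ge c_12^{-\Phi(l)}.$$

*Proof.* Fix smooth, nonzero functions $\psi_j\ge0$ with compact support in $(0,1)^{d_j}$. For independent uniform signs $\sigma_k$, indexed by the boxes, put
$$g_\sigma(x)=\eta2^{-h(l)}\sum_k\sigma_k\prod_j\psi_j(2^{l_j}x_j-k_j),$$
where $\eta>0$ is a small constant.

**Membership in the class.** The supports are disjoint. So a derivative of order $r_j\le R$ in each block $j$ is bounded by $C\eta2^{-h(l)+\langle r,l\rangle}$. The differences in (H) are therefore at most
$$C\eta2^{-h(l)}\prod_{j\in e}\min(1,2^{l_j}|y_j|)^R\le C\eta\prod_{j\in e}|y_j|^{s_j}.$$
For (S), extend $g_\sigma$ by zero and apply Plancherel's theorem, using the same derivative bounds and
$$(1+\|\xi_j\|_2^2)^{s_j}\le4^{s_jl_j}(1+4^{-l_j}\|\xi_j\|_2^2)^R.$$
In both cases $g_\sigma\in C\eta\,\mathcal G$.

An evaluation reveals at most the sign of its own box. Let $S=M^{-1/2}\sum_k\sigma_k$. By Lemma C.1 below, it suffices to write the target as $\alpha+\beta V$, where $\alpha,\beta$ are deterministic and
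$$|\beta|\ge2^{-\Phi(l)}/C,\qquad \mathbb EV^2\le1,\qquad \mathbb E[VS]\ge1/C.\tag{12}$$

**Case (a).** Arrange the signs as leaves of a tree whose nodes at depth $j-1$ have $m_j$ children. Write $\varphi_j(y)=\operatorname{sgn}(y)|y|^{\gamma_j}$. At a leaf, let $V_K=S_K$ be its sign. At other nodes, let
$$V_{j-1}=m_j^{-1/2}\sum_{\text{children}}\varphi_j(V_j),\qquad S_{j-1}=m_j^{-1/2}\sum_{\text{children}}S_j.$$
Then $S_0=S$. Each $\varphi_j$ is positively homogeneous, so integrating from the inside gives
$$I(g_\sigma)=\eta^{B_K}\prod_j\Big(\int\psi_j^{B_K/B_{j-1}}\Big)^{B_{j-1}}\,2^{-\Phi(l)}\,V_0.$$

Each $V_j$ is an odd, coordinatewise nondecreasing function of the signs. Oddness and independence of the children give
$$\mathbb EV_{j-1}^2=\mathbb E|V_j|^{2\gamma_j},\qquad \mathbb E[V_{j-1}S_{j-1}]=\mathbb E[\varphi_j(V_j)S_j].$$
The first identity and Jensen's inequality show that $\mathbb EV_j^2\le1$ for all $j$.

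Suppose $\mathbb E[V_jS_j]\ge\kappa_j$, as holds at the leaves with $\kappa_K=1$. Put $A=8/\kappa_j^2$, and let $[y]_A$ be the clipping of $y$ to $[-A,A]$. The function $\varphi_j(y)-\gamma_jA^{\gamma_j-1}[y]_A$ is nondecreasing. A nondecreasing function of the signs has nonnegative correlation with each sign, and hence with $S_j$. By Lemma C.1(i),
$$\mathbb E[\varphi_j(V_j)S_j]\ge\gamma_jA^{\gamma_j-1}\,\mathbb E\big[[V_j]_AS_j\big]\ge\gamma_jA^{\gamma_j-1}\kappa_j/2=:\kappa_{j-1}.$$
The resulting $\kappa_0>0$ does not depend on $l$. This proves (12).

**Case (b).** Use $g=y_K+g_\sigma$. For small $\eta$, this lies in $\mathcal G$, and every $J_j$ is uniformly close to $y_j$. For two such integrands, applying the mean value theorem in each layer gives
$$I(g)-I(g')=\int W(x)\,(g-g')(x)\,dx.$$
Here $W$ has the sign of $\prod_j\varphi_j'(y_j)$, and $1/C\le|W|\le C$.

Changing one sign from $-1$ to $1$ therefore moves $I$ in a fixed direction, by an amount of order $2^{-h(l)}/M$. The Efron–Stein inequality gives $\operatorname{Var}I\le C4^{-h(l)}/M$. Summing the correlations with the individual signs gives $|\mathbb E[IS]|\ge2^{-h(l)}/(C\sqrt M)$. Since $2^{-h(l)}/\sqrt M=2^{-\Phi(l)}$ in this case, centering and rescaling proves (12). ∎

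*Proof of Theorem 3.5.* Let $l^\circ$ minimize (3), and round each coordinate of $\log_2(n/c_1)\,l^\circ$ upward to obtain $l$. Then $n\le c_1M$ and $\Phi(l)\le\rho\log_2n+C$. Apply Proposition B.2. ∎

### B.3 Proof of Corollary 3.6

Under mixed smoothness, $\Phi$ is linear. The claim follows by evaluating it at the vertices $e_j/d_j$.

Under separate smoothness, consider the box $0\le l_j\le1/s_j$, on which $h\le1$. On this box, the affine function
$$\widetilde G(l)=B_K+\sum_j(B_{j-1}/2-\rho)\,d_jl_j$$
is at least $G(l)\ge0$. It vanishes at every minimizer of (3) rescaled to have $h=1$.

It is minimized by taking $l_j=1/s_j$ when $B_{j-1}<2\rho$, and $l_j=0$ otherwise. Since $B_j$ is nonincreasing and $\widetilde G(0)>0$, the first set of indices is $\{k,\dots,K\}$ for some $k$. Setting $\widetilde G=0$ there gives the stated ratio. Every other $k$ gives a feasible point of (3) after rescaling, so its ratio is at least $\rho$. If no coefficient of $\widetilde G$ vanishes, its minimizer is unique. ∎

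## C A Correlation Bound for Adaptive Queries

**Lemma C.1.** *Let $\sigma$ be uniform on $\{-1,1\}^M$, and let $S=M^{-1/2}\sum_k\sigma_k$. Suppose $V=V(\sigma)$ satisfies $\mathbb EV^2\le1$ and $\mathbb E[VS]\ge\kappa>0$. Put $A=8/\kappa^2$.*

*(i) We have $\mathbb E[[V]_AS]\ge\kappa/2$.*

*(ii) If a randomized algorithm computes $\widehat V$ from at most $\kappa^2M/(16A^2)$ adaptively chosen signs, then $\mathbb E|\widehat V-V|\ge\kappa^2/(32A)$.*

*Proof.* Since $\mathbb ES^4\le3$, the inequalities of Hölder and Chebyshev give
$$\big|\mathbb E[(V-[V]_A)S]\big|\le\|V\|_2\,\|S\|_4\,\mathbb P(|V|>A)^{1/4}\le3^{1/4}A^{-1/2}\le\kappa/2.$$
This proves (i).

For (ii), let $\mathcal T$ be the transcript, including the algorithm's randomness, and let $n$ be the query limit. Given $\mathcal T$, the unrevealed signs remain uniform. The running sum of revealed signs is a martingale with at most $n$ increments of size one. Hence $\mathbb E\big[\mathbb E[S\mid\mathcal T]^2\big]\le n/M$, and
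$$\mathbb E\big[[\widehat V]_AS\big]\le A\sqrt{n/M}\le\kappa/4.$$
Combining this with (i) and the Cauchy–Schwarz inequality,
$$\kappa/4\le\mathbb E\big[([V]_A-[\widehat V]_A)S\big]\le\big(2A\,\mathbb E|V-\widehat V|\big)^{1/2}.\qquad∎$$

## D Proofs from Section 4

Throughout this appendix, $\|\cdot\|$ is the Lebesgue $L^2$ norm. We may assume that $T$ exceeds a fixed constant, since otherwise the estimator $\varphi(0)$ has the claimed error.

### D.1 Estimating the Integrand

In block $j$, consider piecewise polynomials of degree less than $R$ on dyadic cubes of side $2^{-k}$. Let $W_{j,k}$ be the orthogonal complement, within this space, of the corresponding space at level $k-1$. At level zero, $W_{j,0}$ is the whole polynomial space.

For a pair $l=(l_1,l_2)$, write $m_j=2^{d_jl_j}$. We use two facts.

- Every orthonormal family of piecewise polynomials at level $l_j$ has pointwise sum of squares at most $Cm_j$. To see this, complete it to a basis and compare with a basis supported on individual cubes.
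- The projection of $g$ onto $W_{1,l_1}\otimes W_{2,l_2}$ has norm at most $Cm_1^{-a_1}m_2^{-a_2}$, by the tensor argument of Lemma B.1.

For $\tau\ge1$, let $V_\tau$ be the sum of these tensor spaces over the following pairs.

| Case | Pairs retained | Fixed parameter |
|---|---|---|
| $a_1<a_2$ | $m_1m_2^\kappa\le\tau$ | $1<\kappa<a_2/a_1$ |
| $a_1>a_2$ | $m_1\le\tau$ and $m_1^\kappa m_2\le N\tau$ | $1<\kappa<a_1/a_2$ |
| $a_1=a_2$ | $m_1m_2\le\tau/\log(e\tau)$ | none |

Put $b_\tau=\tau^{-a_1}+(N\tau)^{-a_2}$ in the first two cases, and $b_\tau=\tau^{-a_1}(\log e\tau)^{a_1+1/2}$ in the third. The spaces increase with $\tau$, and their retained pairs satisfy
$$m_1\le\tau,\qquad\sum m_1m_2\le CN\tau,\qquad\operatorname{dist}(g,V_\tau)\le Cb_\tau.\tag{13}$$

These bounds follow by summing geometric series. In the first case, the squared distance is at most
$$C\sum_{m_2}m_2^{-2a_2}(\tau m_2^{-\kappa})^{-2a_1}\le C\tau^{-2a_1}.$$
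In the second, it is at most
$$C\tau^{-2a_1}+C\sum_{m_1}m_1^{-2a_1}(N\tau m_1^{-\kappa})^{-2a_2}\le Cb_\tau^2.$$
In both cases the bound on $\sum m_1m_2$ uses $\kappa>1$. In the third case, put $y=\tau/\log(e\tau)$. The squared distance is at most $Cy^{-2a_1}\log(ey)$, and $\sum m_1m_2\le Cy\log(ey)$.

Divide the first fold into batches $k=0,\dots,k_{\max}$ of $T_k=C_12^k$ clusters, using as many batches as possible. Here $C_1$ is a large integer constant, so $2^{k_{\max}}\asymp T$. Starting from $\widehat g_{-1}=0$, set
$$\widehat g_k=\widehat g_{k-1}+\sum_\phi\widehat c_\phi\,\phi,\qquad \widehat c_\phi=\frac1{NT_k}\sum_{(\theta,X)\text{ in batch }k}\frac{(g-\widehat g_{k-1})(\theta,X)\,\phi(\theta,X)}{q(\theta)\,p(X\mid\theta)}.$$
The function $\phi$ ranges over a tensor orthonormal basis of $V_{2^k}$. Let $\widehat g=\widehat g_{k_{\max}}$.

**Lemma D.1.** *For sufficiently large $C_1$, we have $\mathbb E\|g-\widehat g\|^2\le Cb_T^2$.*

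*Proof.* Condition on earlier batches and put $r=g-\widehat g_{k-1}$. The conditional mean of $\widehat g_k$ is the projection of $g$ onto $V_{2^k}$. The law of total variance, applied to one cluster, gives
$$\operatorname{Var}\widehat c_\phi\le\frac L{T_k}\int\Big(\int r\phi\,dx\Big)^2d\theta+\frac{L^2}{NT_k}\|r\phi\|^2.$$

Sum over $\phi=\chi(\theta)\xi(x)$. In the first term, for each $\xi$ the associated functions $\chi$ satisfy $\sum\chi^2\le C2^k$, by (13). Bessel's inequality in $x$ bounds the total by $C2^k\|r\|^2/T_k$. In the second term, (13) gives $\sum_\phi\phi^2\le CN2^k$, which yields the same bound. Therefore
$$\mathbb E\|g-\widehat g_k\|^2\le Cb_{2^k}^2+\frac C{C_1}\,\mathbb E\|g-\widehat g_{k-1}\|^2,$$
with $C$ independent of $C_1$. Since $b_1\ge1$ and $b_\tau\le Cb_{2\tau}$, induction proves the claim for large $C_1$. ∎

### D.2 Estimating the Inner Expectation

By (6) and Lemma D.1,
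$$\mathbb E[Y_i\mid\theta_i,\widehat g]=J(\theta_i),\qquad\mathbb E(Y_i-J(\theta_i))^2\le Cb_T^2/N.\tag{14}$$

Divide the second fold into batches as before. Starting from $\widehat J_{-1}=0$, set
$$\widehat J_k=\widehat J_{k-1}+\sum_\chi\Big(\frac1{T_k}\sum_{i\text{ in batch }k}\frac{(Y_i-\widehat J_{k-1}(\theta_i))\,\chi(\theta_i)}{q(\theta_i)}\Big)\chi.$$
Here $\chi$ ranges over an orthonormal basis of the sum of the spaces $W_{1,l_1}$ with $m_1\le2^k$. Let $\widehat J$ be the last iterate, and put $\zeta^2=T^{-2a_1}+b_T^2/N$.

**Lemma D.2.** *For sufficiently large $C_1$, we have $\mathbb E\|J-\widehat J\|^2\le C\zeta^2$.*

*Proof.* Since $s_1>d_1/2$, the space $H^{s_1}$ is an algebra. Hence
$$\|J\|_{H^{s_1}}\le C\int\|g(\cdot,x)\|_{H^{s_1}}\,\|p(x\mid\cdot)\|_{H^{s_1}}\,dx\le C.$$
Given the first fold and earlier batches, the mean of $\widehat J_k$ is the projection of $J$. Its squared error is at most $C2^{-2a_1k}$. Bounding the variance by (14) and $\sum\chi^2\le C2^k$ gives
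$$\mathbb E\|J-\widehat J_k\|^2\le C2^{-2a_1k}+\frac C{C_1}\Big(\mathbb E\|J-\widehat J_{k-1}\|^2+\mathbb E(Y_i-J(\theta_i))^2\Big),$$
with $C$ independent of $C_1$. Induction and (14) complete the proof. ∎

### D.3 Proof of Theorem 4.1

**Upper bound.** Given the first two folds, the mean of (7) is
$$\int\big\{\varphi(\widehat J)+\varphi'(\widehat J)(J-\widehat J)\big\}\,q\,d\theta.$$
By Taylor's theorem, this differs from $I$ by at most $C\|J-\widehat J\|^2$. By (14) and Lemma D.2, the expected conditional variance of (7) is at most $C\zeta^2/T$. Thus
$$\mathbb E|\widehat I-I|\le C\big(\zeta^2+\zeta/\sqrt T\big).$$
Since $a_1,a_2>1/2$, we have $\zeta\le C/\sqrt T$, so the second term dominates. If $a_1\ne a_2$,
$$\zeta/\sqrt T\le C\big(T^{-a_1-1/2}+(NT)^{-a_2-1/2}\big).$$
If $a_1=a_2$, the definition of $b_T$ gives the stated logarithmic factor.

**Lower bound.** The links are nondegenerate, so Proposition B.2 applies, with the random design regarded as the algorithm's own randomization.

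For $l=(l_1,0)$, each cluster meets one box, so the data meet at most $T$ boxes. Choose the least $l_1$ with $c_12^{d_1l_1}\ge T$. This gives $e_{N,T}\ge T^{-a_1-1/2}/C$.

For $l=(0,l_2)$, the data meet at most $NT$ boxes. The same choice with $NT$ in place of $T$ gives $e_{N,T}\ge(NT)^{-a_2-1/2}/C$. Averaging the two bounds completes the proof. ∎
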